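# The Cost of Equivariant Networks on Sparse Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Relational databases are sparse, so the cost of a network that reads them should be measured against the number $m$ of records. Equivariant Entity-Relationship Networks (EERNs) have linear cost. We ask whether another equivariant architecture can do more at this cost, and what harder tasks must cost. We allow any depth, any activation and aggregation functions, and any hidden permutation representations of size $2^{m^{o(1)}}$, and we charge only for the units that are active on the given database. We prove, without complexity assumptions, that the cost exponent of detecting a join lies between its linear width and its submodular width, under arbitrary cardinality, degree and one-to-many constraints. The two bounds coincide for cycles, for chordal diagrams, and for all binary diagrams of submodular width at most two. We then show that EERNs are maximal among architectures of nearly linear cost. If relations have arity at most $r$, every analytic statistic computable with exponent below $1+1/r$ is a limit of EERNs, and this threshold is sharp.

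## 1 Introduction

A relational database is a collection of sparse tensors whose axes are shared through an entity-relationship (ER) diagram. Renaming the instances of an entity does not change its content. Graham, Wang and Ravanbakhsh [1] found all linear maps on these tensors that commute with renaming, and stacked them into EERNs. Their layer is maximal, and its cost is linear in the number of records.

This maximality concerns one layer whose units are the entries of the original tables. A network could instead keep states on paths, on triangles, or on tuples that it selects after examining the data. Database algorithms gain polynomial factors from such selections, for example by treating instances of high and low degree separately. Counting the entries of dense tensors does not measure the cost of these methods, and lower bounds for monotone circuits do not apply to networks that subtract and threshold.

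In this paper we bound the cost of all these architectures at once. We first define a model that charges only for active units. We then show that every linear code compatible with the diagram yields two databases, one with a large join and one with an empty join, that no cheap network distinguishes (Theorem 1). The proof has two parts. Symmetry forces an active unit to bring a whole orbit of active units with it. A duality lemma for linear codes then shows that the difference between the databases can be hidden from every unit with a small orbit.

Two consequences follow. Standard join algorithms have the optimal exponent among equivariant methods for large classes of queries, including queries for which clique embeddings cannot give a tight bound even conditionally. Also, for analytic statistics, no architecture of nearly linear cost is more expressive than the EERN (Theorem 2). Our bounds do not meet for every query, and we describe the remaining gap in the conclusion.

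## 2 Related Literature

The expressive power of networks on databases has been described through homomorphism counts and logic [2, 3]. Relational colour refinement is characterised by counts of acyclic queries [4]. These results concern particular architectures or procedures. The closest precedent for Theorem 2 is the result of Leinders and Van den Bussche [5] that relational algebra expressions with linear intermediate results can be written with semijoins.

On the algorithmic side, acyclic joins are decided in linear time [6], and cycles are found by splitting on degrees [7]. Marx [8] introduced submodular width, and the PANDA and Jaguar algorithms attain it as an exponent [9, 10]. Our upper bound is a short version of these algorithms and is not new in substance. Lanzinger, Merkl and Suciu [11] study linear width and separate it from submodular width on a graph with 32 vertices.

Most lower bounds in terms of $m$ are of two kinds. Some rest on fine-grained hypotheses, often through clique embeddings [12, 13, 14], and some of these treat functional dependencies [15]. Others are unconditional but concern semiring circuits or factorised representations [16, 17]. Our bound is unconditional and allows negation, counting, arbitrary real functions and data-dependent control. Its essential assumption is symmetry.

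Lower bounds from symmetry are well developed for dense inputs [18, 19]. We borrow their use of supports. We also borrow the movable twist of Cai, Fürer and Immerman [20] and its connection to pursuit games [21]. Databases built from groups appear in size bounds for joins [9]. Our duality lemma applies the uncrossing method for treewidth and partition functions [22, 23, 24] to Forney's dimension formula for codes on trees [25]. Such a duality cannot be taken for granted, since the monotone and non-monotone games differ for hypertree width [26].

## 3 Representations of Sparse Relational Data

An ER diagram has *entities* $1,\dots,D$ and finitely many *relations*. Each relation $R$ has a non-empty tuple of entities, possibly with repeats. We write $r\ge2$ for a bound on the length of these tuples.

A *database $X$ of scale $m$* gives each entity its own set of $m$ *instances*, some of which may be unused. It gives each relation a real tensor $X^R$ with at most $m$ non-zero entries. A *position* is a relation together with an index of its tensor, and a *record* is a position with a non-zero entry. Several attributes are represented by parallel relations.

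A *query* $Q=(V,E)$ has a set $V$ of variables, each belonging to an entity, and a multiset $E$ of *atoms*. An atom $e$ is a relation $R_e$ applied to a tuple of variables, and we also write $e$ for its set of variables. Every variable occurs in an atom. The value of the query is

$$Q(X)=\sum_{a}\ \prod_{e\in E}X^{R_e}(a_e),$$

where $a$ ranges over assignments of instances to variables. The assignments with a non-zero product form the *join*.

If no relation repeats an entity, the diagram is itself a query, with one atom per relation and one variable per participating entity. We call this its *join query*. Every natural join without self-joins arises in this way.

**Example 1.** Our running example has the entities Customer, Product, Supplier and City. Customers buy products, products have suppliers, suppliers operate in cities, and customers visit cities. The join query is a four-cycle. It asks whether anyone buys a product whose supplier operates in a city that they visit.

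### 3.1 Constraints, Trees and Widths

A join query may carry *constraints* $(R,A,B,\delta)$, where $A\subseteq B\subseteq R$ and $\delta\ge0$. Such a constraint says that, among the records of $R$, each value of $A$ occurs with at most $m^\delta$ values of $B$. The *default constraints* $(R,\emptyset,R,1)$ are always present. A *one-to-many constraint* has $\delta=0$.

A *polymatroid* is a monotone function $h:2^V\to\mathbb R_{\ge0}$ with $h(\emptyset)=0$ and

$$h(A\cup B)+h(A\cap B)\le h(A)+h(B).$$

One may think of $m^{h(B)}$ as the size of a table with columns $B$. We call $h$ *admissible* if $h(B)\le h(A)+\delta$ for every constraint. We call it *linear* if

$$h(B)=\alpha\dim C_B$$

for some $\alpha>0$ and some subspace $C\le\bigoplus_{v\in V}W_v$, where the $W_v$ are finite vector spaces over one finite field. Here $C_B$ is the projection of the *code* $C$ to the variables in $B$.

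A *tree decomposition* is a tree of *bags* $B\subseteq V$ in which every atom lies in a bag and the bags containing any one variable are connected. A query is *acyclic* if its atoms can serve as the bags, and *cyclic* otherwise. Put

$$\operatorname{width}(h)=\min_{\text{tree decompositions}}\ \max_{\text{bags }B}h(B).$$

The *submodular width* $\operatorname{subw}(Q)$ is the supremum of $\operatorname{width}(h)$ over admissible polymatroids. The *linear width* $\operatorname{linw}(Q)$ is the supremum over admissible linear polymatroids. We do not consider sublinear costs, so either width is replaced by $1$ if it is smaller.

## 4 Symmetries and Sparse Networks

The group $G=(S_m)^D$ renames instances. An equivariant weight matrix has one parameter for each orbit of pairs of units. We keep this form of parameter sharing and allow the rest of the layer to be arbitrary.

> **Definition 1 (Equivariant network).** A network consists, for every $m$, of finite sets of *units* $U_0,\dots,U_L$ on which $G$ acts, with $\max_i|U_i|\le2^{m^{o(1)}}$. The layer $U_0$ is the set of positions, and $U_L$ is a single output unit.
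>
> Each unit $u$ has a state $z_u(X)$, a real vector, and is *active* if this state is non-zero. The states in $U_0$ are the entries of $X$. Every other state is an arbitrary function of the orbit of $u$ and of the multiset
> $$\{\!\{\,(\text{orbit of }(u,u'),\ z_{u'}(X)) : u'\text{ is active in an earlier layer}\,\}\!\}.$$
> The *cost* at scale $m$ is the largest number of active units in one layer, over all databases that satisfy the constraints.

The depth, the number of channels and the update functions may depend on $m$ in any way. Inactive units and all connections are free. Induction on the layers gives $z_{gu}(gX)=z_u(X)$ for $g\in G$.

**EERNs.** Suppose that the hidden units are positions and that only records are active. The orbit of two positions is determined by their relations and the equalities between their indices, which is the tying rule of [1]. By an EERN we mean such tied affine layers, alternating with continuous pointwise maps, and followed by sum pooling. Its cost is $O(m)$.

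**Other architectures.** Definition 1 also covers equivariant multilayer perceptrons within the size bound, higher-order networks, attention and max pooling. It covers relational programs with joins, negation, grouping and numerical functions, provided that instance identifiers are only tested for equality. Each intermediate table of such a program is a layer of tuples, whose active units are the tuples that occur in the table. Loops are unrolled.

The definition excludes methods that break symmetry with identifiers or random sampling. Its size bound also excludes a layer with a unit for every subset of the instances. That bound has the following use.

> **Claim 1.** For large $m$, every unit $u$ has a set $\operatorname{supp}(u)$ of at most $k=m^{o(1)}$ instances with two properties. First, $\operatorname{supp}(gu)=g\operatorname{supp}(u)$ for all $g\in G$. Second, $gu=u$ whenever $g$ fixes $\operatorname{supp}(u)$ pointwise and is even on each entity. The support of a position is its set of instances, and the support of the output unit is empty.

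*Proof.* We use the following case of [27, Theorem 5.2B]. Let $m>8$ and $1\le j\le m/4$. A subgroup of $S_m$ of index less than $\binom mj$ preserves a set $\Delta$ of fewer than $j$ points and contains all even permutations of its complement.

Take $j=\lfloor\log_2\max_i|U_i|\rfloor+1$, so that $|U_i|<2^j\le\binom mj$. Apply the statement to the stabiliser of $u$ in each factor of $G$. The complement of $\Delta$ is the only orbit of this stabiliser with more than $m/2$ points. Hence $\Delta$ is determined by $u$ and moves with it. Let $\operatorname{supp}(u)$ be the union of these $D$ sets. ∎

## 5 The Cost of Equivariance

Let $\theta(Q)$ be the infimum of the $c\ge1$ for which an equivariant network of cost $O(m^c)$ decides whether the join of $Q$ is empty.

> **Theorem 1.** Let $Q$ be the join query of an ER diagram with any constraints. Then
> $$\operatorname{linw}(Q)\le\theta(Q)\le\operatorname{subw}(Q).$$
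> More precisely, the following hold for every $\varepsilon>0$.
>
> (a) If $\operatorname{linw}(Q)>1$, every network that decides whether the join is empty has cost at least $m^{\operatorname{linw}(Q)-\varepsilon}$ for all large $m$.
>
> (b) A network of constant depth and cost $O(m^{\operatorname{subw}(Q)+\varepsilon})$ decides this. For non-negative attributes it also returns $Q(X)$ up to a constant factor.

Part (a) holds for attributes in $\{0,1\}$. It also applies to estimating the size of the join within any factor, and to predicting which records take part in it, since either answer reveals whether the join is empty.

To see why (a) holds, take a linear polymatroid $h$ of width $w$ and build the tables from a large power of its code. We impose one linear equation on each table. When all right-hand sides are zero, the join is large. Changing one right-hand side to $1$ makes the join empty, and we call this change the *twist*. Translation by a codeword renames instances and can move the twist between tables.

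A constant fraction of these translations fix the database. An active unit whose support meets the variables $B$ is therefore accompanied by $m^{h(B)-o(1)}$ other active units. So a cheap network uses only sets $B$ with $h(B)<w$. Lemma 1 gives each such set a region in which the twist can hide, and these regions are consistent between layers. Appendix A contains the proof.

### 5.1 Maximality of EERNs

We now allow any diagram, including self-relations, with the default constraints. A *statistic* is a real function of databases that is unchanged by renaming instances and by adding unused ones. It is *analytic* if it is real analytic in the entries at any finite set of positions, with all other entries zero. Examples are the values of queries, subgraph counts, and entire functions of finitely many of these.

> **Theorem 2.** Let $f$ be an analytic statistic computed by an equivariant network of cost $O(m^c)$, where $c<1+1/r$. Then every homogeneous Taylor term of $f$ at zero is a linear combination of acyclic queries. For every $M$ and $\varepsilon>0$, some EERN is within $\varepsilon$ of $f$ on all databases of scale $M$ with entries in $[-M,M]$.
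>
> For every $r\ge2$ there is a diagram for which the conclusion fails at $c=1+1/r$.

Only the statistic is assumed to be analytic, and the network may be discontinuous. Some assumption on the statistic is needed. For example, counting the triangles among instances of degree at most ten has linear cost, but no EERN distinguishes two directed triangles from a directed hexagon.

## 6 Exact Exponents

The *primal graph* of a query joins two variables if they share an atom. For a set $U$ of variables, $\rho^*(U)$ is the least total weight on atoms that covers each variable of $U$ with weight at least one.

> **Corollary 1.** Let $Q$ be a join query with the default constraints.
>
> (a) If its primal graph is chordal, then $\theta(Q)=\max_U\rho^*(U)$, where $U$ ranges over the cliques.
>
> (b) If $Q$ is connected and its relations are binary, then $\theta(Q)=\operatorname{subw}(Q)$ when $\operatorname{subw}(Q)\le2$, and $\theta(Q)\ge2$ otherwise.
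>
> (c) In all cases $\theta(Q)\ge\operatorname{subw}(Q)/r$. On any class of join queries, even of unbounded arity, $\theta$ is bounded if and only if submodular width is bounded.

| Join query | $\theta(Q)$ |
|---|---|
| Acyclic | $1$ |
| Cycle on $n$ entities | $2-1/\lceil n/2\rceil$ |
| All $j$-subsets of $n$ entities, $2\le j\le n$ | $n/j$ |
| Boat (two entities joined by three paths of length three) | $2$ |
| Octahedron | $5/2$ |

Bringmann and Gorbachev [14] list the last two queries as smallest examples whose optimal combinatorial exponent is unknown. Clique embeddings give only $17/9$ and $9/4$ for them, and only conditionally. Theorem 1 settles both for equivariant methods.

The third row shows that every rational exponent $c\ge1$ occurs. For the triangle it gives $3/2$, whereas fast matrix multiplication achieves $1.41$ [7]. Equivariance of every layer therefore has a polynomial price.

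For one-to-many constraints, let $R^+$ be the least set containing $R$ that contains $B$ whenever it contains $A$, for every constraint $(R',A,B,0)$. These are the columns obtained by following keys from a record of $R$.

> **Corollary 2.** Suppose that a join query $Q$ has only default and one-to-many constraints. If some tree decomposition has every bag inside a set $R^+$, then $\theta(Q)=1$. Otherwise $\theta(Q)\ge1+1/(|E|-1)$.

**Example 2.** The query of Example 1 has exponent $3/2$. If every product has one supplier and every supplier operates in one city, a purchase determines all four columns and the exponent falls to $1$.

## Conclusion and Future Work

We have bounded the cost of equivariant computation in terms of the number of records, for arbitrary nonlinearities and data-dependent hidden tables. For analytic statistics, this extends the maximality of the EERN layer to maximality of the architecture at nearly linear cost.

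We have not determined $\theta(Q)$ for every query. Linear and submodular width can differ [11], and Theorem 1 then leaves an interval. Our argument needs a code both for the dimension formula and for the orbit bound, so a better lower bound would need a new construction. We also leave open the cost of networks that create units for arbitrary clusters of instances.

## Broader Impact

This work is theoretical. It can help a designer read from an ER diagram whether a task needs hidden tables larger than the database. The bounds concern worst cases, and a particular database may be much easier.

## A Proofs

In Sections A.1 and A.2, $Q=(V,E)$ is any query. We fix a linear polymatroid $h(B)=\alpha\dim C_B$ over $\mathbb F_q$ and a number $w>1$ such that $h(e)\le1$ for every atom and $\operatorname{width}(h)\ge w$.

We make two normalisations. First, extend the field so that $q>2^{|V|}$, which changes no dimension. Second, replace $C$ by the join of its projections to the atoms, so that

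$$a\in C\iff a_e\in C_e\ \text{ for all }e\in E.\tag{1}$$

This keeps $C_B$ when $B$ lies in an atom and can only enlarge the other projections. Admissibility and the bound on the width are therefore preserved.

Call $B\subseteq V$ *cheap* if $h(B)<w$. All atoms are cheap. The *closure* $\overline B$ is the set of variables at which every codeword vanishing on $B$ also vanishes. It is monotone in $B$, and $h(\overline B)=h(B)$. Two atoms are *linked outside $B$* if they are equal or are joined by a chain of atoms in which consecutive members share a variable outside $\overline B$.

### A.1 Lemma 1 and Proof

**Lemma 1.** *There are non-empty sets $\beta(B)\subseteq E$, one for each cheap $B$, such that:*

1. *any two atoms of $\beta(B)$ are linked outside $B$;*
2. *$\beta(B)\subseteq\beta(A)$ whenever $A\subseteq B$;*
3. *no atom of $\beta(B)$ is contained in $B$.*

*Proof.* **A dimension formula.** For $F\subseteq E$, let

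$$K(F)=\{a\in C: a_e=0\text{ for all }e\notin F\},\qquad\kappa(F)=\dim K(F).$$

We have $K(F)\cap K(F')=K(F\cap F')$ and $K(F)+K(F')\subseteq K(F\cup F')$. Hence

$$\kappa(F\cup F')+\kappa(F\cap F')\ge\kappa(F)+\kappa(F').\tag{2}$$

Let $\mathcal P$ be a partition of $E$, with empty parts allowed. Its *border* $\partial\mathcal P$ consists of the variables that occur in at least two parts. The space $K(F)$ consists of the codewords supported on variables that occur only in $F$. Thus the spaces $K(F)$ for $F\in\mathcal P$ form a direct sum, and they vanish on the border.

Conversely, let $a\in C$ vanish on the border, and set it to zero outside the variables that occur only in $F$. On each atom $e$ the resulting vector equals $a_e$ or $0$. By (1) it is a codeword, so it lies in $K(F)$. These vectors sum to $a$. The direct sum is therefore the whole kernel of the projection to the border, and

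$$\dim C_{\partial\mathcal P}=\dim C-\sum_{F\in\mathcal P}\kappa(F).\tag{3}$$

**A minimal family.** Consider a non-empty tree of *inner nodes* with labelled *leaves* attached to them, where the labels form a partition of $E$. Each inner node defines a partition of $E$, by taking the union of the labels in each direction from it. Call the tree *cheap* if all these partitions have cheap borders.

Every cheap tree has a label with at least two atoms. Otherwise, give each inner node its border as a bag, and each leaf the variables of its label. The bags containing a variable then form the subtree spanned by the leaves in which it occurs. This is a tree decomposition with cheap bags, contrary to $\operatorname{width}(h)\ge w$.

So the family $\{F\subseteq E:|F|\ge2\}$ is closed under supersets and contains a label of every cheap tree. Let $\mathcal H$ be a minimal subfamily with these two properties.

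**Any two members of $\mathcal H$ intersect.** Suppose that $H_1,H_2\in\mathcal H$ are disjoint. We may take both to be inclusion-minimal in $\mathcal H$. Removing $H_i$ preserves closure under supersets. By minimality of $\mathcal H$, there is a cheap tree $\mathcal T_i$ whose only label in $\mathcal H$ is $H_i$.

Among the sets $Z$ with $H_1\subseteq Z\subseteq E\setminus H_2$, choose one that maximises $\kappa(Z)+\kappa(E\setminus Z)$. In $\mathcal T_1$, replace the label $H_1$ by $Z$ and every other label $F$ by $F\setminus Z$. We check that the tree remains cheap.

At an inner node, let the old parts be $F_0,F_1,\dots,F_s$, with $F_0$ in the direction of $H_1$. The new parts are $F_0\cup Z$ and the sets $F_i\setminus Z$ for $i\ge1$. Put

$$Z'=Z\cap F_0,\qquad Y_i=(E\setminus Z)\cup F_1\cup\dots\cup F_i .$$

Then $Y_0=E\setminus Z$, $Y_s=E\setminus Z'$ and $Y_{i-1}\cap F_i=F_i\setminus Z$. By (2),

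$$\kappa(F_0\cup Z)-\kappa(F_0)\ge\kappa(Z)-\kappa(Z'),$$
$$\kappa(F_i\setminus Z)-\kappa(F_i)\ge\kappa(Y_{i-1})-\kappa(Y_i)\qquad(1\le i\le s).$$

Adding these inequalities shows that the sum in (3) increases by at least

$$\kappa(Z)+\kappa(E\setminus Z)-\kappa(Z')-\kappa(E\setminus Z').$$

This is non-negative because $H_1\subseteq Z'\subseteq E\setminus H_2$. So the new border is cheap.

Modify $\mathcal T_2$ in the same way, with $E\setminus Z$ in place of $Z$. Delete the leaf labelled $Z$ from the first tree and the leaf labelled $E\setminus Z$ from the second, and join their two neighbours by an edge. Every inner node keeps its partition, so the result is a cheap tree. Each of its labels is a subset of a set outside $\mathcal H$, and so is itself outside $\mathcal H$. This is a contradiction.

**The sets $\beta(B)$.** For cheap $B$, partition $E$ into the classes of atoms linked outside $B$. The border lies in $\overline B$, so this partition gives a cheap tree with one inner node. Exactly one class therefore belongs to $\mathcal H$. Let it be $\beta(B)$, which gives property 1.

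If $A\subseteq B$, then $\beta(B)$ lies in a single class for $A$. That class belongs to $\mathcal H$, which gives property 2. An atom contained in $B$ forms a class by itself, and $\mathcal H$ has no singletons, which gives property 3. ∎

### A.2 Lemma 2 and Proof

We now build the hard databases. Let $m$ be large, and put

$$m'=\frac m{|V|+|E|},\qquad N=\lfloor\alpha\log_qm'\rfloor,\qquad\Gamma=C^N .$$

The projection $\Gamma_B=(C_B)^N$ has size at most $(m')^{h(B)}$ and at least $\Omega(m^{h(B)})$.

**Instances.** For each variable $v$, identify $\Gamma_v$ with a *block* of instances of its entity. Since $|\Gamma_v|\le m'$, we can take the blocks to be disjoint. An element $\gamma\in\Gamma$ acts by translating block $v$ by $\gamma_v$, and fixes the remaining instances.

Each translation of a block is an even permutation. In odd characteristic its cycles have odd length. In characteristic two a non-zero translation consists of $|\Gamma_v|/2$ transpositions, and this number is even once $N\ge2$.

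**Equations.** For each $v$, choose a linear form $\ell_v$ on $C_v$ with the following property:

$$v\notin\overline B\ \Longrightarrow\ \text{some }a\in C\text{ has }a_B=0\text{ and }\ell_v(a_v)=1.\tag{4}$$

Each $B$ with $v\notin\overline B$ excludes a proper subspace of forms. Fewer than $q$ proper subspaces cannot cover a vector space over $\mathbb F_q$, so such a form exists.

List all triples $(v_i,e_i,e_i')$, for $i=1,\dots,p$, in which $e_i$ and $e'_i$ are distinct atoms containing $v_i$. We may assume $N\ge p$. For $a=(a^1,\dots,a^N)\in\prod_v\Gamma_v$, define

$$\lambda(a)=\sum_{i=1}^p\ell_{v_i}(a^i_{v_i})\,(\mathbf 1_{e_i'}-\mathbf 1_{e_i})\in\mathbb F_q^E .$$

The map $\lambda$ is linear. Its entry $\lambda_e(a)$ depends only on $a_e$, and

$$\sum_{e\in E}\lambda_e(a)=0.\tag{5}$$

If $e$ and $e'$ are linked outside $B$, then

$$\text{some }\gamma\in\Gamma\text{ has }\gamma_B=0\text{ and }\lambda(\gamma)=\mathbf 1_{e'}-\mathbf 1_e.\tag{6}$$

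To see this, take the triple $i$ for one step of a linking chain, and put the codeword from (4) in coordinate $i$ and zero in the others. The sum of these elements along the chain is $\gamma$.

**Databases.** For $b\in\mathbb F_q^E$, let

$$S_e(b)=\{a_e:a\in\Gamma,\ \lambda_e(a)=b_e\},$$

regarded as a set of positions of $R_e$. For weights $t\in\mathbb R^E$, let

$$X(b,t)=\sum_{e\in E}t_e\,\mathbf 1_{S_e(b)} .$$

This database has at most $|E|m'\le m$ records, and

$$\gamma X(b,t)=X(b+\lambda(\gamma),t)\qquad\text{for }\gamma\in\Gamma.\tag{7}$$

**Lemma 2.** *Let $\varepsilon>0$, and let $m$ be large in terms of $\varepsilon$, the diagram, $Q$, the code and the bound on layer sizes. Fix $t$. Suppose that each layer of a network has at most $m^{w-\varepsilon}$ active units on every $X(b,t)$. Then the network has the same output on $X(0,t)$ and $X(\mathbf 1_e,t)$ for every $e\in\beta(\emptyset)$.*

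*Proof.* Write $X_0=X(0,t)$ and $X_e=X(\mathbf 1_e,t)$. For a unit $u$, let $B(u)$ be the set of variables whose blocks meet $\operatorname{supp}(u)$. Translations preserve the blocks, so $B(\gamma u)=B(u)$ for $\gamma\in\Gamma$.

**Active units have cheap $B(u)$.** The subgroup $\Gamma^0=\Gamma\cap\ker\lambda$ has index at most $q^{|E|}$ in $\Gamma$. By (7) it fixes every $X(b,t)$. If $u$ is active on one of these databases, so is its whole $\Gamma^0$-orbit.

Let $B=B(u)$, and choose one instance of $\operatorname{supp}(u)$ from each block in $B$. This tuple has at least $|\Gamma_B|/q^{|E|}$ images under $\Gamma^0$. Each image lies in the support of a unit in the orbit, and one support contains at most $k^{|V|}$ such tuples. The orbit therefore has at least

$$\frac{|\Gamma_B|}{q^{|E|}k^{|V|}}=m^{h(B)-o(1)}$$

units. For large $m$, the hypothesis forces $h(B)<w$.

**The twist is invisible.** We prove the following by induction on the layer of $u$:

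$$z_u(X_e)=z_u(X_0)\quad\text{whenever }B(u)\text{ is cheap and }e\in\beta(B(u)).\tag{8}$$

The databases $X_e$ and $X_0$ can differ only at positions in $S_e(0)\cup S_e(\mathbf 1_e)$. Such a position $u$ has $B(u)=e$, so $e\notin\beta(B(u))$ by property 3. This proves (8) for the input layer.

Now let $u$ lie in a later layer, with $B=B(u)$ cheap and $e\in\beta(B)$. Group the earlier units $u'$ by their layer and by $B'=B(u')$. We show that each group contributes the same multiset to $u$ on $X_e$ as on $X_0$. If $B'$ is not cheap, both contributions are empty.

If $B'$ is cheap, choose $e'\in\beta(B')$. By property 2, both $e$ and $e'$ belong to $\beta(B\cap B')$. Property 1, together with (6) and (7), gives $\gamma\in\Gamma$ with $\gamma_{B\cap B'}=0$ and $\gamma X_e=X_{e'}$. This element permutes the units of the group. Equivariance and the induction hypothesis give

$$z_{u'}(X_e)=z_{\gamma u'}(X_{e'})=z_{\gamma u'}(X_0).$$

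It remains to check that $(u,u')$ and $(u,\gamma u')$ lie in the same $G$-orbit. Let $g\in G$ act as $\gamma$ on the blocks in $B'$ and as the identity elsewhere. Then $g$ fixes $\operatorname{supp}(u)$ pointwise, because $\gamma_{B\cap B'}=0$. Also, $\gamma^{-1}g$ fixes $\operatorname{supp}(u')$ pointwise. Both permutations are even on each entity, so Claim 1 gives $gu=u$ and $gu'=\gamma u'$.

Thus $u'\mapsto\gamma u'$ matches the two contributions, and (8) follows. The output unit has $B(u)=\emptyset$, which proves the lemma. ∎

### A.3 Proof of Theorem 1

#### A.3.1 Proof of the lower bound

Choose an admissible linear polymatroid whose width $w$ exceeds both $1$ and $\operatorname{linw}(Q)-\varepsilon/2$. Take $t=(1,\dots,1)$ in the construction above.

The records of a relation $R$ lie in $\Gamma_R$. For a constraint $(R,A,B,\delta)$, each value of $A$ therefore occurs with at most

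$$|\Gamma_B|/|\Gamma_A|\le m^{h(B)-h(A)}\le m^\delta$$

values of $B$. So every $X(b,t)$ satisfies the constraints.

The join of $X(0,t)$ contains $\Gamma^0$ and is not empty. An assignment in the join of $X(\mathbf 1_e,t)$ would satisfy $\lambda(a)=\mathbf 1_e$, which (5) rules out. A correct network must distinguish these databases. By Lemma 2, its cost exceeds $m^{w-\varepsilon/2}$ for all large $m$. ∎

#### A.3.2 Proof of the upper bound

We follow the splitting method of [8, 10]. Put $c=\operatorname{subw}(Q)+\varepsilon$. Consider functions $g:2^V\to[0,c]$ with $g(\emptyset)=0$ that satisfy monotonicity, the constraint inequalities and submodularity up to an additive error $2\eta$.

For some $\eta>0$, every such $g$ has a tree decomposition with $g(B)<c$ on all bags. Otherwise a limit point as $\eta\to0$ would be an admissible polymatroid of width $c$, since only finitely many families of bags exist. Fix such an $\eta$.

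A *configuration* holds tables $T_B$ of assignments for some of the sets $B\subseteq V$. Put $g(B)=\log_m|T_B|$ if the table is present, and $g(B)=c$ otherwise. A configuration *covers* an assignment $a$ if $a_B\in T_B$ for all its tables. We start with only $T_\emptyset$, containing the empty tuple, and we discard any configuration that has an empty table.

In each configuration, apply the first applicable rule, using a fixed order within each rule.

1. If $A\subseteq B$ and $g(A)>g(B)+2\eta$, set $T_A$ to the projection of $T_B$.

2. If $g(B)>g(A)+\delta+2\eta$ for a constraint $(R,A,B,\delta)$, set $T_B$ to the join of $T_A$ with the projection of the records of $R$ to $B$.

3. If $g(A\cup B)+g(A\cap B)>g(A)+g(B)+2\eta$, put $\tau=m^{g(A)-g(A\cap B)+\eta}$. Call a value of $A\cap B$ *heavy* if it occurs in more than $\tau$ rows of $T_A$. Make two configurations. In one, set $T_{A\cap B}$ to the set of heavy values. In the other, set $T_{A\cup B}$ to the join of $T_B$ with the rows of $T_A$ whose value is not heavy.

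The tables read by rules 1 and 2 are present, because their $g$-values are below $c$. In rule 3, the absence of $T_A$ or $T_B$ would make rule 1 applicable. The two tables made by rule 3 have sizes at most

$$|T_A|/\tau=m^{g(A\cap B)-\eta}\qquad\text{and}\qquad\tau|T_B|\le m^{g(A\cup B)-\eta}.$$

Every step therefore lowers one value of $g$ by at least $\eta$. Each branch ends within $2^{|V|}c/\eta$ steps, and no table has more than $m^c$ rows.

A covered assignment in the join remains covered in at least one successor. Each final configuration has a tree decomposition with a table on every bag. Assign each atom to a bag and pass sums of products from the leaves to the root. This computes the sum of $\prod_eX^{R_e}(a_e)$ over the assignments consistent with the bag tables.

Now add these sums over all final configurations. Every assignment in the join is counted at least once and at most a constant number of times. This gives the estimate for non-negative attributes. Applied to the indicator of the records, it decides emptiness.

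To obtain a network, take a separate copy of the set of assignments to $B$ for every $B$ and every possible sequence of rules and branches. The orbit of a pair of units specifies their copies and the variables on which they agree. A unit can therefore read its projections, sum over its extensions and determine all table sizes. These are the only operations used above. Copies that belong to rules not selected stay inactive. The depth is constant and the cost is $O(m^c)$. ∎

### A.4 Proof of Theorem 2

We use a standard consequence of the Helly property for subtrees. Say that two sets of variables *touch* if they intersect or are adjacent in the primal graph. If several connected sets touch pairwise, then every tree decomposition has a bag that meets all of them.

Suppose there are $n$ such sets and each atom meets at most $j$ of them. Give each set an independent field element and copy it to all variables of the set. This yields the linear polymatroid

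$$h(B)=\tfrac1j\,\#\{\text{sets that meet }B\},\qquad h(e)\le1,\qquad\operatorname{width}(h)=\tfrac nj.\tag{9}$$

**Lemma 3.** *Every cyclic query has a linear polymatroid with $h(e)\le1$ on all atoms and width at least $1+1/r$. Every linear combination of acyclic queries is computed by an EERN.*

*Proof.* A query is acyclic exactly when its primal graph is chordal and every clique lies in an atom [28].

If there is a chordless cycle of length at least four, divide it into three disjoint arcs. An atom meets at most two of them, so (9) gives width $3/2\ge1+1/r$. Otherwise, take a minimal clique that lies in no atom, and let $n$ be its size. Its proper subsets lie in atoms, so $n-1\le r$. Applying (9) to its singletons gives width $n/(n-1)\ge1+1/r$.

For an acyclic query, root its tree of atoms. For each atom $e$, define a channel on the records $x$ of $R_e$ by

$$M_e(x)=I_e(x)\,X^{R_e}(x)\prod_{e'\text{ a child of }e}\ \sum_{x'}M_{e'}(x').$$

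Here $I_e(x)$ indicates that $x$ respects the repeated variables of $e$. The sum runs over the records of $R_{e'}$ that agree with $x$ on the shared variables. Both conditions depend only on equality patterns, so $I_e$ is a tied bias and the sum is a tied linear map. The product is pointwise, and pooling the root channel gives $Q(X)$. Linear combinations use parallel channels, with an output bias for the empty query. ∎

*Proof of Theorem 2.* **Taylor terms are combinations of queries.** Let $f_j$ be the Taylor term of degree $j$. Its definitions on different finite sets of positions are consistent under setting entries to zero.

A monomial of degree $j$ is a multiset of $j$ positions. By invariance, its coefficient depends only on its isomorphism type, which is a query with $j$ atoms. Thus $f_j$ is a linear combination of queries summed over injective assignments. An unrestricted sum is the sum of the injective sums for all ways of identifying variables of the same entity. This system is unitriangular, so

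$$f_j=\sum_{Q'}\mu_{Q'}\,Q',$$

where $Q'$ ranges over the finitely many isomorphism types of queries with $j$ atoms.

**Only acyclic queries occur.** Suppose otherwise. Among the cyclic queries with a non-zero coefficient, let $Q=(V,E)$ have the most variables. Construct the databases of Section A.2 from the polymatroid of Lemma 3, with $w=1+1/r$. Take $m$ large and $e\in\beta(\emptyset)$.

Since $c<w$, Lemma 2 gives $f(X(0,t))=f(X(\mathbf 1_e,t))$ for all $t$. Both databases are linear in $t$, so the same equality holds for $f_j$. By Lemmas 2 and 3 it also holds for each acyclic query. Therefore

$$\sum_{Q'\text{ cyclic}}\mu_{Q'}\big[Q'(X(0,t))-Q'(X(\mathbf 1_e,t))\big]=0.\tag{10}$$

Consider the coefficient of the product of all $j$ weights in $Q'(X(b,t))$. It counts pairs $(\sigma,a)$ of the following kind. The map $\sigma$ is a bijection from the atoms of $Q'$ to $E$ that preserves relations. The assignment $a$ satisfies $a_{e'}\in S_{\sigma(e')}(b)$ for every atom $e'$ of $Q'$.

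Given such a pair, send each variable of $Q'$ to the block containing its instance. This map carries each atom $e'$ to $\sigma(e')$, so it is onto $V$. A query with a non-zero coefficient in (10) has at most $|V|$ variables. For such a query the map is an isomorphism onto $Q$, and under it $a$ satisfies $\lambda(a)=b$.

For $b=\mathbf 1_e$ there is no such pair, by (5). For $b=0$ there is one exactly when $Q'\cong Q$, since we may take $a=0$. The corresponding coefficient in (10) is therefore a positive multiple of $\mu_Q$, which is a contradiction.

**Approximation.** Suppose that $X$ and $Y$ agree on every acyclic query. The function $s\mapsto f(sX)-f(sY)$ is analytic on $\mathbb R$, and its Taylor series at zero vanishes. Hence $f(X)=f(Y)$.

The span of the acyclic queries contains the constants. It is closed under multiplication, because a disjoint union of acyclic queries is acyclic. The databases of scale $M$ with entries in $[-M,M]$ form a compact set. On it, $f$ is continuous and is constant on each class of databases that this algebra does not separate. By the Stone–Weierstrass theorem, $f$ is a uniform limit of elements of the algebra. Each of them is an EERN by Lemma 3.

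**Sharpness.** Take $r+1$ entities with one relation on every $r$-subset. By the Loomis–Whitney inequality, the join has at most $m^{1+1/r}$ assignments. A layer with one unit per assignment, followed by a sum, therefore computes the polynomial $Q(X)$ at cost $O(m^{1+1/r})$.

This query is cyclic. All EERNs for the diagram obey the same bounds on layer size and cost. So for one sufficiently large $m$, Lemmas 2 and 3 give two databases on which every EERN agrees, although $Q$ is positive on one and zero on the other. Hence $Q$ is neither a combination of acyclic queries nor a limit of EERNs. ∎

### A.5 Proofs of the Corollaries

*Proof of Corollary 1.* (a) A chordal graph has a tree decomposition whose bags are its maximal cliques. Shearer's inequality gives $h(U)\le\rho^*(U)$ for every admissible polymatroid, which proves the upper bound.

For the lower bound, fix a clique $U$. Linear programming duality gives rational weights $y_v\ge0$ on $U$, with total $\rho^*(U)$ and with weight at most one in each atom. The function $h(B)=\sum_{v\in B\cap U}y_v$ is admissible and linear. Every tree decomposition has a bag containing $U$, so its width is $\rho^*(U)$.

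(b) The *clique embedding power* of a graph is the supremum of $n/j$ over the families in (9). It is therefore at most the linear width. We use two results of Bringmann and Gorbachev [13, Theorem D.1 and Corollary 1.9], in the form stated in [14, Section 1]:

- A connected graph of submodular width below $2$ has clique embedding power equal to its submodular width.
- Every other connected graph has clique embedding power at least $2$ or contains the boat as an induced minor.

Linear width cannot increase on passing to an induced minor. Indeed, given a code on the minor, copy each variable to its whole branch set and give the deleted vertices the value zero. The result is admissible. Each tree decomposition of the graph induces one of the minor with the same values on the bags.

It remains to show that the boat has linear width at least $2$. Write its three paths as $x,u_i,v_i,y$ for $i=1,2,3$. Let $x$ and $y$ range independently over $\mathbb F_2^2$, and put

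$$(u_1,u_2,u_3)=(x_1,x_2,x_1+x_2),\qquad(v_1,v_2,v_3)=(y_1,y_2,y_1+y_2).$$

With $\alpha=1/2$, every edge has $h=1$.

In a tree decomposition, follow a path from a bag containing $x$ to a bag containing $y$. The intersection of two consecutive bags meets all three paths of the boat. It therefore contains $x$, or $y$, or two of the $u_i$, or two of the $v_i$. In each case it determines $x$ or $y$. The first bag determines $x$ and the last determines $y$, so some bag determines both. That bag has $h=2$. Theorem 1 now gives (b).

(c) Let $\operatorname{tw}$ be the treewidth of the primal graph. Every admissible polymatroid satisfies $h(B)\le|B|$, while $h(B)=|B|/r$ is admissible and linear. Hence

$$\operatorname{subw}(Q)\le\operatorname{tw}+1\le r\operatorname{linw}(Q).$$

*Adaptive width* is the supremum of $\operatorname{width}(h)$ over admissible additive functions $h$. By rational approximation it is at most the linear width. A class has bounded adaptive width if and only if it has bounded submodular width [8], which proves the second statement. ∎

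In the table, the first and third rows follow from (a). The cycle and the boat follow from (b) and their known submodular widths [12, 14]. The octahedron has submodular width $5/2$ [14]. It is 4-regular, so its treewidth is at least $4$, and $h(B)=|B|/2$ gives the matching lower bound.

*Proof of Corollary 2.* For a one-to-many constraint, an admissible polymatroid has $h(B)=h(A)$. By submodularity, adding $B$ to any set containing $A$ does not change $h$. Thus $h(R^+)=h(R)\le1$, and a decomposition of the stated kind gives $\operatorname{subw}(Q)=1$.

If there is no such decomposition, then $|E|\ge2$. For each relation $R$, take an independent field element and copy it to every variable outside $R^+$. This gives the linear polymatroid

$$h(B)=\frac{\#\{R:B\not\subseteq R^+\}}{|E|-1}.$$

It satisfies $h(R)\le1$ because $R\subseteq R^+$. It satisfies the one-to-many constraints because every $R^+$ is closed under them. Every tree decomposition has a bag that lies in no $R^+$, and that bag has value $|E|/(|E|-1)$. Theorem 1 completes the proof. ∎
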